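# A square-root droop law for model-free integral action on counter-current heat exchangers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which steady outlet temperatures a controller can enforce on a counter-current heat exchanger without knowing the exchanger. The cold flow is the saturated input, both outlet temperatures are measured, and the inlet temperatures are known constants. The hot flow $q$ is an unknown constant in a given interval. One time-invariant, finite-dimensional controller must cool the hot stream by a prescribed amount $f(q)$, with global asymptotic and local exponential stability, on every lossless compartment model able to deliver that amount. The models have any number of compartments, arbitrary volumes, and conductances that may vary or vanish along the exchanger. For an attainable $C^1$ schedule $f$, such a controller exists if and only if $qf(q)^2$ is nonincreasing. A PI law built on the energy balance then works for all gains. If $q$ is known, this law gives exact regulation with no model and no observer. If $q$ is unknown, exact regulation in this sense is impossible, even for uniform exchangers.

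## 1 Introduction

Regulating an outlet temperature through a flow rate is a basic task in process plants and thermal networks. The flow multiplies the temperatures in the energy balances, so compartment models of heat exchangers are bilinear. Their parameters are poorly known, and their conductances change with fouling.

Existing stability guarantees for integral action rely on some knowledge of the plant. Low-gain designs [4, 5, 6] need a gain below a threshold that depends on how slow the plant is. Decaying or adaptive gains [7] avoid this threshold, but do not produce an exponentially stable equilibrium of a time-invariant loop. Forwarding [3] allows arbitrary gains and was applied to the counter-current exchanger with state feedback in [2].

Ripa, Astolfi, Hamroun and Regruto [1] recently gave two output-feedback designs for saturated bilinear systems. The first is globally stable for all gains, but uses the full model and an observer. The second is a pure integrator, and needs a small gain and stronger assumptions. This contrast suggests a question: *can stability for all gains be obtained with no model at all, and what does it cost?*

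We show that it can, and we determine the cost. Let $\theta$ be the temperature drop of the hot stream, $w$ the temperature rise of the cold stream, and $u$ the cold flow. Our first result is that a PI controller driven by
$$\text{constant}-u\,w\,\theta$$
is globally asymptotically and locally exponentially stable for all gains, on every lossless compartment exchanger for which its target is reachable. The steady drop does not depend on the exchanger and is proportional to $q^{-1/2}$. When $q$ is known, as in [1], the constant can be chosen to give exact regulation.

Our second result is that the exponent $1/2$ is optimal. Consider any time-invariant, finite-dimensional controller fed by $\theta$ and $w$ that has these stability properties and a steady drop independent of the exchanger. That drop must fall at least as fast as $q^{-1/2}$. The proof uses exchangers containing a section without heat transfer. For the uniform model of [1] we prove that some droop is still necessary.

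Several ingredients have precedents. Energy balances have been used to avoid heat transfer models by Michel and Kugi [8], who control the stored thermal energy, and to build static feedforward laws [9]. Our bounding argument follows the small-gain method for monotone systems of Angeli and Sontag [10]. At the linear level, the number $1/2$ reflects the classical fact that delay-independent stability requires a loop gain of at most one [11]. To our knowledge, the all-gain global result for the PI law and the matching bound over all controllers are new.

Section 2 states the problem and two results for a class of positive systems, and Section 3 proves them. Section 4 derives the square-root law for the exchanger. Section 5 gives a numerical illustration, and Section 6 concludes.

**Notation.** Vector inequalities are componentwise. A matrix is Metzler if its off-diagonal entries are nonnegative. We abbreviate globally asymptotically stable as GAS and locally exponentially stable as LES. We set $\varphi(\mu)=(e^\mu-1)/\mu$, with $\varphi(0)=1$.

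## 2 Output feedback regulation with droop

### 2.1 Problem statement

Consider the plant
$$\dot x=F_ux+E_u,\qquad \theta=c_\theta-Cx,\qquad w=Dx-c_w. \tag{1}$$
The input takes values in $\mathcal U=[\underline u,\overline u]$, with $0<\underline u<\overline u$, and $\operatorname{sat}$ denotes the projection onto $\mathcal U$. The scalar outputs $\theta$ and $w$ are measured. The maps $u\mapsto F_u,E_u$ are $C^1$. The bilinear case of [1] is $F_u=A+Bu$, $E_u=bu+E$. Define
$$\pi(u)=-F_u^{-1}E_u,\qquad g_u=F_u'\pi(u)+E_u',$$
and let $\Theta(u)$ and $W(u)$ be the values of $\theta$ and $w$ at $x=\pi(u)$.

**Assumption 1.** For all $u,v\in\mathcal U$:

- (a) $F_u$ is Metzler, $C\ge0$, $D\geq0$, and $PF_u+F_u^\top P\prec0$ for some $P\succ0$ independent of $u$;
- (b) $(u-v)\big(F_u\pi(v)+E_u\big)\le0$ and $CF_u^{-1}g_u\ne0$;
- (c) $uW(u)=q\Theta(u)>0$ for some constant $q>0$, called the load.

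Item (a) gives $-F_u^{-1}\ge0$, and letting $u\to v$ in item (b) gives $g_v\le0$. Since $\pi'=-F_u^{-1}g_u$, it follows that
$$\Theta'>0,\qquad W'\le0. \tag{2}$$

A *schedule* is a $C^1$ function $f:J\to(0,\infty)$, where $J=[q_1,q_2]$ and $0<q_1<q_2$. It assigns a steady value of $\theta$ to each load. A plant is *admissible* if
$$q\in J,\qquad \Theta(\underline u)<f(q)<\Theta(\overline u).$$
There is then a unique $u_*$ with $\Theta(u_*)=f(q)$. We call $(q,u_*)$ the *operating point*. It determines the steady outputs $\theta_*=f(q)$ and $w_*=qf(q)/u_*$.

We consider controllers of any finite order,
$$\dot\xi=\alpha(\xi,\theta,w),\qquad u=\operatorname{sat}\beta(\xi,\theta,w), \tag{3}$$
with $\alpha,\beta$ locally Lipschitz.

**Definition 1.** Controller (3) *realizes* $f$ on a family of plants if, for each admissible member, the closed loop has a GAS and LES equilibrium with $\theta=f(q)$, near which $\alpha$ and $\beta$ are $C^1$.

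For a $C^1$ vector field, LES is equivalent to the Jacobian being Hurwitz. Exact robust regulation corresponds to constant $f$. In general we set
$$N(q)=qf(q)^2,\qquad \kappa(q)=-\frac{qf'(q)}{f(q)},$$
and call $\kappa$ the *droop*. Since $qN'=(1-2\kappa)N$, the function $N$ is nonincreasing exactly when $\kappa\ge1/2$ on $J$.

### 2.2 PI feedback on the energy balance

Suppose $N$ is nonincreasing. Extend it affinely outside $J$ to a nonincreasing $C^1$ function on $(0,\infty)$. Choose
$$0<\varepsilon<\min_{q\in J}\frac{f(q)\min\{q,\underline u\}}{\overline u},$$
and write $\theta_\varepsilon=\max\{\theta,\varepsilon\}$ and $w_\varepsilon=\max\{w,\varepsilon\}$. The controller is
$$\sigma=N\!\left(\frac{u\,w_\varepsilon}{\theta_\varepsilon}\right)-u\,w_\varepsilon\theta_\varepsilon,\qquad \dot z=\sigma,\qquad u=\operatorname{sat}(k_p\sigma+k_iz). \tag{4}$$
The argument of $N$ is the load inferred from the steady balance in Assumption 1(c). The threshold $\varepsilon$ serves only to define the law for all initial states.

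**Theorem 1.** *Let $N$ be nonincreasing. For any $k_p\ge0$ and $k_i>0$, equations (4) define a controller of the form (3). It realizes $f$ on the family of all plants satisfying Assumption 1.*

*Proof.* See Section 3.2. ∎

For constant $N$, the last equation in (4) has the explicit solution
$$u=\operatorname{sat}\left(\frac{k_pN+k_iz}{1+k_pw_\varepsilon\theta_\varepsilon}\right).$$

### 2.3 A constraint on arbitrary controllers

For an admissible plant, write $F=F_{u_*}$ and $g=g_{u_*}$. The transfer functions between relative variations of the input and of the outputs are
$$h_\theta(s)=-\frac{u_*}{\theta_*}C(sI-F)^{-1}g,\qquad h_w(s)=\frac{u_*}{w_*}D(sI-F)^{-1}g.$$
Logarithmic differentiation of Assumption 1(c) gives
$$\eta:=h_\theta(0)=1+h_w(0)>0.$$
With $\kappa=\kappa(q)$, define
$$\Psi(s)=\kappa\big(1+h_w(s)\big)+(1-\kappa)h_\theta(s). \tag{5}$$
Thus $\Psi(0)=\eta$.

The next assumption concerns a family of plants satisfying Assumption 1 and a point $(q_0,u_0)$ in the interior of $J\times\mathcal U$.

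**Assumption 2.**

- (a) The family is closed under the time scaling $(F_u,E_u)\mapsto(\rho F_u,\rho E_u)$, $\rho>0$.
- (b) It contains a $C^1$ subfamily of fixed dimension, indexed by $(q,v)$ near $(q_0,u_0)$, in which the member $(q,v)$ has operating point $(q,v)$.

**Proposition 1.** *Let Assumption 2 hold, and suppose some controller (3) realizes $f$ on the family. Then, for every member with operating point $(q_0,u_0)$, the function $\Psi$ has no zero with $\operatorname{Re}s>0$.*

*Proof.* See Section 3.3. ∎

The function $\Psi$ depends on the schedule and the plant, but not on the controller.

## 3 Proofs

### 3.1 Comparison results

**Lemma 1.** *Let Assumption 1 hold. Let $u:\mathbb R\to[u^-,u^+]\subset\mathcal U$ be continuous, and let $x$ be a solution of (1) bounded on $\mathbb R$. Then*
$$\pi(u^+)\le x(t)\le\pi(u^-)\qquad\text{for all }t.$$
*If, in addition, $u(0)=u^+$ and $\theta(0)=\Theta(u^-)$, then $u^+=u^-$.*

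*Proof.* The difference $\tilde x=\pi(u^-)-x$ satisfies
$$\dot{\tilde x}=F_u\tilde x+\nu,\qquad \nu=-\big(F_u\pi(u^-)+E_u\big)\ge0.$$
By Assumption 1(a), the transition matrix $\Phi(t,\tau)$ of $F_{u(t)}$ is nonnegative and decays exponentially. Hence
$$\tilde x(t)=\int_{-\infty}^t\Phi(t,\tau)\nu(\tau)\,d\tau\ge0.$$
The other bound follows in the same way.

Under the additional hypothesis, $C\tilde x(0)=0$. The set $I=\{i:\tilde x_i(0)=0\}$ therefore contains the support of $C$. For $i\in I$, the function $\tilde x_i$ has a minimum at $t=0$, so
$$0=\sum_{j\notin I}(F_{u^+})_{ij}\,\tilde x_j(0)+\nu_i(0).$$
All terms are nonnegative. Thus $\nu_i(0)=0$ and $(F_{u^+})_{ij}=0$ for $i\in I$, $j\notin I$. In particular, $F_{u^+}$ is block triangular and its $I\times I$ block is invertible.

The vector $\zeta=\pi(u^-)-\pi(u^+)$ solves $F_{u^+}\zeta+\nu(0)=0$, so it vanishes on $I$. Hence $C\zeta=0$, that is, $\Theta(u^+)=\Theta(u^-)$. The conclusion follows from (2). ∎

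**Lemma 2.** *Consider an admissible plant satisfying Assumption 1. If $\kappa\ge1/2$, then $\operatorname{Re}\Psi(s)>0$ for $\operatorname{Re}s\ge0$.*

*Proof.* We have $e^{Ft}g\le0$. Thus $h_w$ is the Laplace transform of a nonpositive function, and
$$\operatorname{Re}(1+h_w(s))\ge1+h_w(0)=\eta.$$
Likewise, $h_\theta$ is the transform of a continuous nonnegative function with integral $\eta>0$. Hence $|h_\theta(s)|<\eta$ for $s\ne0$. Since $|1-\kappa|\le\kappa$,
$$\operatorname{Re}\Psi(s)\ge\kappa\big(\eta-|h_\theta(s)|\big)>0\qquad(s\neq0).$$
At $s=0$ we have $\Psi(0)=\eta>0$. ∎

### 3.2 Proof of Theorem 1

*Well-posedness.* The map $u\mapsto\operatorname{sat}(k_p\sigma+k_iz)$ is continuous and nonincreasing from $\mathcal U$ into itself. It therefore has a unique fixed point. By monotonicity, a change in $(z,\theta,w)$ moves the fixed point by no more than it changes the map. The fixed point is thus locally Lipschitz, and (4) has the form (3).

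Fix an admissible plant. By (2) and Assumption 1(c), for all $u\in\mathcal U$,
$$\Theta(u)\ge\frac{\underline u\,W(\underline u)}{q}\ge\frac{\underline u\,f(q)}{u_*}>\varepsilon,\qquad W(u)\ge\frac{q\Theta(\overline u)}{\overline u}>\varepsilon. \tag{6}$$
Consequently, at $x=\pi(u)$,
$$\sigma=q\big(f(q)^2-\Theta(u)^2\big). \tag{7}$$
In particular, $(x,z)=(\pi(u_*),u_*/k_i)$ is an equilibrium with $\theta=f(q)$.

*Boundedness.* Assumption 1(a) bounds $x$ along any solution, and hence bounds $\sigma$. Solutions therefore exist for all $t\ge0$. Along a given solution, there is a $Z$ such that $z\ge Z$ forces $u=\overline u$.

Consider an interval, starting at $t_0$, on which $z\ge Z$. There $x$ approaches $\pi(\overline u)$ exponentially. By (7) and admissibility,
$$\sigma(t)\le c\,e^{-c'(t-t_0)},$$
with $c,c'>0$ independent of the interval. So $z$ increases by at most $c/c'$ on it, and $z$ is bounded above. The lower bound is symmetric.

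*Convergence.* Let $\Omega$ be the $\omega$-limit set of a solution. It is nonempty, compact and invariant. Let $u^-$ and $u^+$ be the extreme values of $u$ on $\Omega$, and put $\Theta^\pm=\Theta(u^\pm)$. Lemma 1 gives, on $\Omega$,
$$\Theta^-\le\theta\le\Theta^+,\qquad W(u^+)\le w\le W(u^-). \tag{8}$$
By (6), the thresholds in (4) are inactive there.

We claim that $\Omega$ contains a point $p^+$ where $u=u^+$ and $\sigma\ge0$. Take any $p\in\Omega$ with $u(p)=u^+$. If $\sigma(p)\ge0$, we are done. Otherwise, let $p'$ maximize $z$ on $\Omega$. Invariance gives $\sigma(p')=0$, and
$$u^+\le\operatorname{sat}\big(k_iz(p)\big)\le\operatorname{sat}\big(k_iz(p')\big)=u(p').$$
So $p'$ has the required properties. Symmetrically, $\Omega$ contains a point $p^-$ where $u=u^-$ and $\sigma\le0$.

At $p^+$, (8) gives $uw\ge q\Theta^+$, and therefore $uw/\theta\ge q$. Since $N$ is nonincreasing,
$$0\le\sigma(p^+)\le N(q)-q\Theta^+\theta(p^+)\le N(q)-q\Theta^+\Theta^-. \tag{9}$$
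At $p^-$ we have $uw\le q\Theta^-$ and $uw/\theta\le q$, so
$$0\ge\sigma(p^-)\ge N(q)-q\Theta^-\Theta^+.$$
Together these inequalities give $N(q)=q\Theta^+\Theta^-$. Equality then holds throughout (9), and $\theta(p^+)=\Theta^-$.

The second part of Lemma 1, applied to the orbit through $p^+$, yields $u^+=u^-$. Hence $\Theta^\pm=f(q)$, and $u=u_*$ on $\Omega$. It follows that $x=\pi(u_*)$ and $\sigma=0$ on $\Omega$. Since $u_*$ is interior to $\mathcal U$, also $z=u_*/k_i$. Every solution thus converges to the equilibrium.

*Local exponential stability.* Near the equilibrium, the saturation and the thresholds are inactive, and $1-k_p\partial_u\sigma\ge1$. The controller is therefore $C^1$ there. Using $qN'=(1-2\kappa)N$, we find
$$\delta\sigma=-2N(q)\left[\kappa\left(\frac{\delta u}{u_*}+\frac{\delta w}{w_*}\right)+(1-\kappa)\frac{\delta\theta}{\theta_*}\right].$$

Suppose the Jacobian has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Its eigenvector satisfies
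$$\delta x=(sI-F)^{-1}g\,\delta u,\qquad s\,\delta z=\delta\sigma,\qquad \delta u=(k_ps+k_i)\,\delta z.$$
Thus $\delta z\ne0$, and
$$s+\frac{2N(q)}{u_*}(k_ps+k_i)\Psi(s)=0.$$
This forces $\Psi(s)=-u_*s/\big(2N(q)(k_ps+k_i)\big)$, whose real part is nonpositive, contrary to Lemma 2. The equilibrium is therefore LES and, being globally attractive, GAS. ∎

### 3.3 Proof of Proposition 1

A GAS equilibrium is unique. All members with operating point $(q_0,u_0)$ have the same steady values of $u,\theta,w$. A controller state that gives an equilibrium with one of them therefore gives the equilibrium with all of them. So they share one controller linearization,
$$\delta\dot\xi=A_c\,\delta\xi+B_cy,\qquad \frac{\delta u}{u_0}=C_c\,\delta\xi+D_cy,\qquad y=\left(\frac{\delta\theta}{\theta_*},\frac{\delta w}{w_*}\right)^{\!\top}.$$
Define polynomials by
$$a_u=\det(sI-A_c),\qquad (a_\theta,a_w)=-C_c\operatorname{adj}(sI-A_c)B_c-a_uD_c.$$
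The closed-loop characteristic polynomial is $\det(sI-F)\,\chi(s)$, where
$$\chi=a_u+a_\theta h_\theta+a_wh_w.$$
By LES, $\chi$ has no zero with $\operatorname{Re}s\ge0$.

We first identify the polynomials at $s=0$. Consider the subfamily of Assumption 2(b). By the implicit function theorem and uniqueness, its closed-loop equilibrium is a $C^1$ function of $(q,v)$. On this equilibrium,
$$u=v,\qquad\theta=f(q),\qquad w=qf(q)/v.$$
Its derivatives satisfy $A_c\delta\xi+B_cy=0$. Multiplying by $C_c\operatorname{adj}(-A_c)$ and using the output equation gives
$$a_u(0)\frac{\delta u}{u_0}+a_\theta(0)\frac{\delta\theta}{\theta_*}+a_w(0)\frac{\delta w}{w_*}=0.$$
Varying $v$ gives $a_u(0)=a_w(0)$. Varying $q$ gives $\kappa a_\theta(0)=(1-\kappa)a_w(0)$. Hence
$$\big(a_u(0),a_\theta(0),a_w(0)\big)=c\,(\kappa,1-\kappa,\kappa)$$
for some $c$. Moreover $c\ne0$, because $\chi(0)=c\eta$.

Now fix any member with operating point $(q_0,u_0)$ and scale its time as in Assumption 2(a). This preserves the operating point and replaces each $h(s)$ by $h(s/\rho)$. Therefore
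$$a_u(\rho s)+a_\theta(\rho s)h_\theta(s)+a_w(\rho s)h_w(s)$$
has no zero with $\operatorname{Re}s>0$, for any $\rho>0$. As $\rho\to0$, it converges locally uniformly to $c\Psi$, which is not identically zero. Hurwitz's theorem on zeros of analytic limits completes the proof. ∎

## 4 Temperature regulation of the counter-current heat exchanger

### 4.1 Modelling

We use the compartment model of [1, 2], allowing the parameters to vary between compartments. For $i=1,\dots,n$,
$$\begin{aligned}
m_i\dot T_i&=u\,(T_{i-1}-T_i)+\lambda_i(u)\,(\overline T_i-T_i),\\
\overline m_i\dot{\overline T}_i&=q\,(\overline T_{i+1}-\overline T_i)-\lambda_i(u)\,(\overline T_i-T_i).
\end{aligned} \tag{10}$$
Here $u$ and $q$ are the cold and hot flows, and $m_i,\overline m_i>0$ are the fluid masses. The $\lambda_i$ are conductances divided by the specific heat. The inlet temperatures $T_0=T_{\rm in}$ and $\overline T_{n+1}=\overline T_{\rm in}$ are fixed, with $\Delta=\overline T_{\rm in}-T_{\rm in}>0$. The outputs are
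$$\theta=\overline T_{\rm in}-\overline T_1,\qquad w=T_n-T_{\rm in}.$$

Let $\mathcal H$ be the family of all models (10) with $n\ge1$ and $q\in J$ whose conductances satisfy the following conditions. They are $C^1$, nonnegative and not all zero. Each $\lambda_i(u)$ is nondecreasing, and each $\lambda_i(u)/u$ is nonincreasing.

This includes constant conductances, for which (10) is bilinear, and laws such as $\lambda_i\propto u^{0.8}$. A compartment with $\lambda_i=0$ represents a pipe or a fully fouled section.

The *uniform* exchangers $\mathcal H_0\subset\mathcal H$ are those of [1]: $m_i=m$, $\overline m_i=\overline m$, and $\lambda_i=\lambda$ is constant.

### 4.2 Formal verification of the assumptions

**Lemma 3.** *Every exchanger in $\mathcal H$ satisfies Assumption 1 with load $q$. Moreover, $\Theta<\Delta$ and $W<\Delta$.*

*Proof.* The sign conditions in item (a) are immediate. As in [1], take $P=\operatorname{diag}(m_i,\overline m_i)$. With zero inlet values,
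$$-2x^\top PF_ux=u\Big(T_n^2+\sum_i(T_i-T_{i-1})^2\Big)+q\Big(\overline T_1^2+\sum_i(\overline T_{i+1}-\overline T_i)^2\Big)+2\sum_i\lambda_i(\overline T_i-T_i)^2.$$
This form is positive definite, which proves (a).

At the steady state $\pi(v)$, put $d_i=\overline T_i-T_i$ and $G_i=\overline T_{i+1}-T_i$. Then
$$v(T_i-T_{i-1})=\lambda_i(v)d_i=q(\overline T_{i+1}-\overline T_i). \tag{11}$$
Consequently,
$$G_i=\big(1+\lambda_i(v)/q\big)d_i,\qquad G_{i-1}=\big(1+\lambda_i(v)/v\big)d_i.$$
All the $G_i$ and $d_i$ therefore have the same sign. It is positive, because $\Delta=G_0+\sum_i\lambda_i(v)d_i/q$. Summing (11) gives item (c). The bounds on $\Theta$ and $W$ follow from $G_0=\Delta-\Theta$ and $G_n=\Delta-W$.

At the state $\pi(v)$ and input $u$, the right-hand sides of (10) are
$$u\,d_i\left(\frac{\lambda_i(u)}u-\frac{\lambda_i(v)}v\right)\qquad\text{and}\qquad d_i\big(\lambda_i(v)-\lambda_i(u)\big).$$
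Each is zero or has the sign of $v-u$. This proves the first part of (b).

The sum of these two expressions is $d_i\lambda_i(v)(1-u/v)$. So, for an index with $\lambda_i(v)>0$, at least one of the two corresponding entries of $g_v$ is negative. Both $T_i$ and $\overline T_i$ are connected to $\overline T_1$ by a path of positive entries of $F_v$. The corresponding entries of $-CF_v^{-1}$ are therefore positive, and $CF_v^{-1}g_v>0$. ∎

**Lemma 4.** *Let $q,v>0$ and $0<\theta<\Delta$, and suppose $w=q\theta/v<\Delta$. For all large $n$ there is a conductance $\lambda^{(n)}>0$, locally smooth in $(q,v,\theta)$, for which the uniform exchanger has $\Theta(v)=\theta$. Moreover:*

- *$n\lambda^{(n)}\to\Lambda$ for some $\Lambda>0$;*
- *the steady increments $T_i-T_{i-1}$ are proportional to $e^{\gamma(i-1)/n}$, where $\gamma=\Lambda/q-\Lambda/v$.*

*Proof.* Define
$$\gamma=\log\frac{\Delta-w}{\Delta-\theta},\qquad G_i=(\Delta-\theta)e^{\gamma i/n},\qquad S=\sum_{i=0}^{n-1}G_i,\qquad \frac1{\lambda^{(n)}}=\frac S{q\theta}-\frac1v.$$
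Since $S/n\to(\Delta-\theta)\varphi(\gamma)$, the conductance is positive for large $n$, and
$$\Lambda=\frac{q\theta}{(\Delta-\theta)\varphi(\gamma)}.$$
The identity $\theta-w=(\Delta-\theta)\gamma\varphi(\gamma)$ gives $\gamma=\Lambda/q-\Lambda/v$.

Put $j_i=q\theta G_{i-1}/S$, and define
$$T_i=T_{\rm in}+\frac1v\sum_{l\le i}j_l,\qquad \overline T_i=\overline T_{\rm in}-\frac1q\sum_{l\ge i}j_l.$$
Then $\overline T_1=\overline T_{\rm in}-\theta$. Also $\theta-w=G_n-G_0=(e^{\gamma/n}-1)S$, which gives $j_i(1/q-1/v)=G_i-G_{i-1}$. By induction, $\overline T_{i+1}-T_i=G_i$. Finally,
$$\overline T_i-T_i=G_{i-1}-j_i/v=j_i/\lambda^{(n)},$$
so (11) holds. ∎

Assumption 1 excludes inverse step responses. It does not exclude complex unstable zeros, and these occur at every operating point.

**Lemma 5.** *For any $(q,v,\theta)$ as in Lemma 4, some uniform exchanger with $\Theta(v)=\theta$ has a zero of $h_\theta$, linearized at $u=v$, with $\operatorname{Re}s>0$.*

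*Proof.* Take $\lambda=\lambda^{(n)}$, $m=v/n^2$ and $\overline m=q/n$. Write $X_i=\delta T_i$ and $Y_i=\delta\overline T_{i+1}$. With a suitable nonzero normalization of $\delta u$, the linearized equations at frequency $s$ are
$$\begin{aligned}
X_i-X_{i-1}&=\frac\lambda v(Y_{i-1}-X_i)-\frac s{n^2}X_i-\frac1ne^{\gamma(i-1)/n},\\
Y_i-Y_{i-1}&=\frac\lambda q(Y_{i-1}-X_i)+\frac snY_{i-1},
\end{aligned} \tag{12}$$
with boundary conditions $X_0=Y_n=0$. The output is $\delta\theta=-Y_0$.

Solve (12) forward from $X_0=Y_0=0$. If the resulting $Y_n(s)$ vanishes at a point with $\operatorname{Re}s>0$, this solution is the unique frequency response there, and $h_\theta(s)=0$.

Set $a=\Lambda/v$ and $\overline a=\Lambda/q$. Recursion (12) is a consistent one-step scheme on $[0,1]$ for
$$X'=a(Y-X)-e^{\gamma\ell},\qquad Y'=\overline a(Y-X)+sY,\qquad X(0)=Y(0)=0,$$
where $\ell$ is the space variable. Thus $Y_n(s)$ converges, locally uniformly in $s$, to the entire function
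$$Y_\infty(s)=-e^\gamma\int_0^1\big[e^{M\ell}\big]_{21}\,d\ell,\qquad M=\begin{pmatrix}-\overline a&a\\-\overline a&a+s\end{pmatrix}.$$
The eigenvalues of $M$ solve $(\mu+\overline a)(\mu-a-s)=-a\overline a$. For large $|s|$ they are
$$\mu_1=s+a+O(1/|s|),\qquad \mu_2=-\overline a+O(1/|s|),$$
and
$$Y_\infty(s)=\overline a\,e^\gamma\,\frac{\varphi(\mu_1)-\varphi(\mu_2)}{\mu_1-\mu_2}.$$

Let $\varphi_0=\varphi(-\overline a)>0$. For integers $k\geq1$, put
$$s_k=-a+\log(2\pi k\varphi_0)+\mathrm i\,(2\pi k+\pi/2).$$
For $s=s_k+\zeta$ with $|\zeta|\le1$, we have, uniformly as $k\to\infty$,
$$e^{\mu_1}\sim2\pi k\,\mathrm i\,\varphi_0e^\zeta,\qquad \mu_1\sim2\pi k\,\mathrm i.$$
Hence $\varphi(\mu_1)-\varphi(\mu_2)\to\varphi_0(e^\zeta-1)$. By Hurwitz's theorem, $Y_\infty$ has an isolated zero within distance one of $s_k$ for large $k$. Since $\operatorname{Re}s_k\to\infty$, such a zero lies in the open right half-plane. A second application of Hurwitz's theorem gives a zero of $Y_n$ there for large $n$. ∎

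### 4.3 The square-root law

We call a schedule *attainable* if
$$f(q)<\Delta\min\{1,\overline u/q\}\qquad\text{for all }q\in J.$$
By Lemmas 3 and 4, this holds exactly when each load in $J$ has an admissible exchanger.

**Theorem 2.** *An attainable schedule $f$ can be realized on $\mathcal H$ by a controller of the form (3) if and only if $qf(q)^2$ is nonincreasing on $J$. In that case, (4) realizes it for all $k_p\ge0$ and $k_i>0$.*

**Theorem 3.** *If an attainable schedule can be realized on $\mathcal H_0$, then $f'<0$ in the interior of $J$. In particular, no controller (3) realizes an attainable constant schedule on the uniform exchangers.*

*Proof of Theorems 2 and 3.* Sufficiency in Theorem 2 follows from Theorem 1 and Lemma 3.

For necessity, fix $q_0$ in the interior of $J$. Choose $u_0$ in the interior of $\mathcal U$ with $q_0f(q_0)<u_0\Delta$. Both $\mathcal H_0$ and $\mathcal H$ satisfy Assumption 2 at $(q_0,u_0)$. Item (a) is obtained by scaling the masses, and item (b) by Lemma 4 with $\theta=f(q)$. Proposition 1 therefore applies. Write $\kappa=\kappa(q_0)$.

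If $\kappa<0$, take any uniform exchanger with this operating point. Then $\Psi(0)>0$, while $\Psi(s)\to\kappa<0$ as $s\to+\infty$. So $\Psi$ has a positive real zero, which is a contradiction.

If $\kappa=0$, then $\Psi=h_\theta$, and Lemma 5 gives a contradiction. These two cases use only $\mathcal H_0$, so Theorem 3 is proved.

Suppose finally that $0<\kappa<1/2$. Take a uniform exchanger with operating point $(q_0,u_0)$. At the end where the hot stream leaves, add $k$ compartments with the same masses and zero conductance. The operating point and $h_w$ are unchanged. The function $h_\theta$ is multiplied by $(1+\tau s)^{-k}$, where $\tau=\overline m/q_0$.

Let $\Psi_k$ be the resulting function (5). Locally uniformly in $s$,
$$\Psi_k\!\left(\frac s{k\tau}\right)\longrightarrow\eta\big(\kappa+(1-\kappa)e^{-s}\big).$$
The limit vanishes at
$$s=\log\frac{1-\kappa}\kappa+\mathrm i\pi,$$
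which has positive real part. By Hurwitz's theorem, $\Psi_k$ has a zero in the open right half-plane for large $k$. This contradicts Proposition 1 for $\mathcal H$.

Hence $\kappa\ge1/2$ in the interior of $J$, and $N$ is nonincreasing. ∎

Taking $N$ constant in Theorem 1 answers the question in the setting of [1], where the hot flow is known.

**Corollary 1.** *Let $q_0\in J$, let $r<\overline T_{\rm in}$, and put $\theta_r=\overline T_{\rm in}-r$. Apply (4) with*
$$\sigma=q_0\theta_r^2-u\,w_\varepsilon\theta_\varepsilon.$$
*For all $k_p\ge0$ and $k_i>0$, and every exchanger in $\mathcal H$ with $\Theta(\underline u)<\theta_r\sqrt{q_0/q}<\Theta(\overline u)$, the closed loop has a GAS and LES equilibrium with*
$$\theta=\theta_r\sqrt{q_0/q}.$$
*In particular, $\overline T_1(t)\to r$ when $q=q_0$.*

**Remark 1.** Let $H=\sum_i(m_iT_i+\overline m_i\overline T_i)$ and $e=\overline T_1-r$. Equation (10) gives $\dot H=q\theta-uw$. When $q=q_0$ and the thresholds are inactive,
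$$\sigma=q(\theta_r+\theta)\,e+\theta\dot H.$$
The integrator thus receives the tracking error, corrected by the rate at which heat is being stored. Forwarding also corrects the integrator, by a linear function of the state computed from the model. Here the correction is read from the terminals.

**Remark 2.** Theorems 2 and 3 are consistent with [1] and with low-gain theory. Those controllers reject the load exactly, but are tuned using the model or a bound on its time scale. Our necessity proofs use arbitrarily slow exchangers.

## 5 Numerical illustration

We evaluate the design in closed form for the exchanger reported in [1]. Its data are $n=8$, $\lambda=35/4186$ kg/s, $\Delta=21$ K, $q_0=0.02$ kg/s and $\overline u=0.05$ kg/s. We choose $\underline u=0.001$ kg/s and $J=[0.015,0.025]$ kg/s.

The reference $r=26.5\,^\circ$C gives $\theta_r=7.35$ K and $N\approx1.080$. The value $\varepsilon=0.1$ K is allowed. From (11),
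$$\frac\Delta{\Theta(u)}=1+\frac{q\,(1/\lambda+1/u)}{\sum_{i=0}^{n-1}\varrho^i},\qquad \varrho=\frac{1/\lambda+1/q}{1/\lambda+1/u}.$$
For $q\in J$ this gives $\Theta(\overline u)>14$ K, while $\Theta(\underline u)<\underline u\Delta/q\le1.4$ K. The schedule lies between $6.5$ and $8.5$ K, so the exchanger is admissible throughout $J$.

The table gives the steady outlet temperature when the hot flow changes and the controller is not informed. For comparison, it includes a controller that holds the heat duty constant.

| $q/q_0$ | Square-root law ($\kappa=1/2$) | Constant duty ($\kappa=1$) |
|---|---|---|
| 0.9 | 26.10 °C | 25.68 °C |
| 1.0 | 26.50 °C | 26.50 °C |
| 1.1 | 26.84 °C | 27.17 °C |

The exchanger parameters enter only the check of admissibility. By Theorem 2, no schedule realizable on $\mathcal H$ and exact at $q_0$ has smaller offsets than the square-root column.

## 6 Conclusion and perspectives

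On lossless compartment exchangers, a PI controller with two outlet thermometers can be globally stable for all gains without a model or an observer. With a known hot flow, it regulates exactly. With an unknown hot flow, the price is a square-root droop. No time-invariant, finite-dimensional controller using these measurements can reduce that droop while keeping GAS, LES and an exchanger-independent steady output on all of $\mathcal H$.

For uniform exchangers we have shown that a positive droop is necessary and that $1/2$ is sufficient. The optimal value for this smaller family remains open. Other open directions are heat losses, the distributed parameter model, and the improvement available from a known bound on the residence time.
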